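\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FT}{\mathcal{F}}

\begin{document}

\title{The Semantic Value of a Small Excess Rate: Exact Asymptotics for Gaussian Observations with Nonlinear States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic source consists of a hidden intrinsic state and an extrinsic observation, each with its own distortion constraint. Suppose that the observation is a Gaussian vector, and that the code rate exceeds by $\epsilon$ the rate needed for the observation alone. We ask how much this excess can lower the state distortion. In the linear quadratic model the gain is $O(\sqrt\epsilon)$. We prove that for every classification task, that is, every bounded state distortion with a finite reproduction alphabet, the gain is $(C_\star+o(1))/\log(1/\epsilon)$, where $C_\star$ is an explicit integral over the Bayes decision boundary. Thus, whenever $C_\star>0$, lowering the classification error by $\delta$ costs only $\exp(-(C_\star+o(1))/\delta)$ nats, and Gaussian reproductions are suboptimal. The result holds in every dimension, with no regularity assumption on the state-observation relationship. For a scalar observation and a bounded state under quadratic distortion, we show that the largest possible gain follows a power law, whose exponent we determine and which lies strictly between $1/4$ and $1/2$.
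\end{abstract}

\section{Introduction}

Liu, Shao, Zhang and Poor \cite{LSZP} describe a source with a semantic aspect by a pair $(S,X)$. The encoder sees only the extrinsic observation $X$, and the decoder reproduces both $X$ and the intrinsic state $S$. The least rate that meets a state distortion $D_s$ and an observation distortion $D_o$ is the semantic rate distortion function $R(D_s,D_o)$. They evaluate it for Gaussian $X$, a state that is linear in $X$ up to independent noise, and quadratic distortions. They point out that nonlinear states are hard to treat analytically, and list categorical states as a direction for further study.

In one of their numerical examples, the rate needed for a given $D_o$ depends only weakly on $D_s$. They attribute this to the many directions along which a high-dimensional observation can be described. Their observation suggests a quantitative question: \emph{if a code is within $\epsilon$ nats of optimal for the observation, how much better can it be for the state than an exactly optimal one?} We call the answer the semantic gain $G(\epsilon)$.

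Two examples with $X\sim\mathcal N(0,1)$ and $0<D_o<1$ show how much it depends on the task.
\begin{itemize}
\item For a linear state under quadratic distortion, $D_s$ is an affine function of the mean squared error in $X$, and the gain is $O(\epsilon)$.
\item For $S=\sgn X$ under Hamming distortion, the error probability at rate $\frac12\log(1/D_o)$ is $D_s^0=\frac1\pi\arcsin\sqrt{D_o}$. We show that, as $\delta\downarrow0$,
\begin{equation}\label{e:intro}
R(D_s^0-\delta,D_o)=\frac12\log\frac1{D_o}+\exp\left(-\frac{\pi+o(1)}{12\,\delta}\sqrt{(1-D_o)(2-D_o)}\,\arcosh\frac1{1-D_o}\right).
\end{equation}
\end{itemize}
In the second example the rate is insensitive to $D_s$ beyond every polynomial order, although there is only one direction to describe. The reason is that the distribution of $\hat X$ can be given fine ripples with a trough on the decision boundary. These are almost invisible in the rate, but they remove the reproductions that are hardest to classify.

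The contributions of this paper are as follows.
\begin{itemize}
\item For any Gaussian observation vector and any classification task, we find the limit of $G(\epsilon)\log(1/\epsilon)$ (Theorem~\ref{t:main}).
\item We deduce the corresponding law for codes of finite blocklength (Corollary~\ref{c:block}).
\item For a scalar observation and bounded states under quadratic distortion, we find the sharp universal exponent of $G$, and show that the sign state attains it (Theorem~\ref{t:quad}).
\end{itemize}

After a review of related works, Section~\ref{s:model} sets up the problem. Section~\ref{s:main} treats classification, Section~\ref{s:quad} treats quadratic state distortion, and Section~\ref{s:concl} concludes. The theorems are proved in the appendices.

\subsection{Related Works}

The closest works are \cite{LSZP} and its conference version \cite{LZP}. The latter considers a binary state with a Gaussian mixture observation; it finds $R(D_s,\infty)$ and gives an upper bound when both constraints are present. Closed forms for Gaussian rate-distortion-classification functions appear in \cite{Wang,Nguyen}. There the label is jointly Gaussian with the source, the constraint is on a conditional entropy, and Gaussian reproductions are optimal. A constraint on the error probability of a prescribed test is studied in \cite{Liy}, where it is related to perception constraints and evaluated for finite alphabets. We know of no earlier matching bounds on $G(\epsilon)$ for a Gaussian observation with a categorical state.

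Our baseline $D_s^0$ is the risk under the rate-distortion-achieving distribution. Kipnis, Rini and Goldsmith \cite{KRG} give conditions under which this risk describes estimation from good codes, and Kipnis and Reeves \cite{KR} give a quantitative Gaussian approximation for random spherical codes. We determine how far the best of all nearly optimal codes can depart from that baseline.

Several ideas in the proofs come from elsewhere. Gaussian convolution hides fine structure at exponentially small cost. This underlies the logarithmic rates of deconvolution \cite{CH,Fan}, and the result of Wu and Verd\'u \cite{WV} that Gauss quadrature constellations approach the Gaussian channel capacity exponentially fast. It is also the qualitative mechanism behind \eqref{e:intro}. Approximation of $|x|$ yields a sharp statistical constant in the work of Cai and Low \cite{CL}; our constant comes from the one-sided, Beurling--Selberg form of that approximation problem \cite{Litt,CLV}. What we add is the exact range of frequencies that a nearly optimal reproduction cannot contain, together with matching constructions and bounds along arbitrary decision boundaries.

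\section{System Model and Problem Formulation}\label{s:model}

Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm. Let $X\sim\mathcal N(0,\mathbf K_X)$ and $d_o(x,\hat x)=|x-\hat x|^2$. After a rotation, $\mathbf K_X=\diag(\sigma_1,\dots,\sigma_m)$ with $\sigma_1\ge\dots\ge\sigma_m>0$. The conditional law of $S$ given $X$ is arbitrary. We consider two kinds of state distortion:
\begin{itemize}
\item[(C)] $\hat{\mathcal S}$ is finite and $d_s$ is bounded and measurable;
\item[(Q)] $\mathcal S=\hat{\mathcal S}=[-1,1]$ and $d_s(s,\hat s)=(s-\hat s)^2$.
\end{itemize}
Put $\hat d_s(x,\hat s)=\E[d_s(S,\hat s)\mid X=x]$. As in \cite[Thm.~1]{LSZP}, $R(D_s,D_o)$ is the infimum of $I(X;\hat S,\hat X)$ over test channels with $\E\hat d_s(X,\hat S)\le D_s$ and $\E|X-\hat X|^2\le D_o$.

Fix $0<D_o<\tr\mathbf K_X$. The water level $\theta$ solves $\sum_j\min(\theta,\sigma_j)=D_o$. Let
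\[
\mathbf\Delta=\diag(\min(\theta,\sigma_j))_{j\le m},\qquad R_o=R(\infty,D_o)=\frac12\log\frac{\det\mathbf K_X}{\det\mathbf\Delta}.
\]
Let $k\ge1$ be the number of $\sigma_j$ exceeding $\theta$, and identify $\reals^k$ with the span of the first $k$ coordinates of $\reals^m$. The reverse water-filling test channel is the joint law $P_0$ of
\[
X=Y+N,\qquad Y\sim\mathcal N\big(0,\diag(\sigma_j-\theta)_{j\le k}\big),\qquad N\sim\mathcal N(0,\mathbf\Delta),
\]
with $Y$ and $N$ independent. Write $\varphi$ for the density of $Y$ on $\reals^k$, and set
\begin{equation}
v_{\hat s}(y)=\E\,\hat d_s(y+N,\hat s),\qquad v(y)=\min_{\hat s}v_{\hat s}(y),\qquad D_s^0=\int v\varphi\,dy .
\end{equation}

Call a test channel \emph{$\epsilon$-admissible} if $\E|X-\hat X|^2\le D_o$ and $I(X;\hat S,\hat X)\le R_o+\epsilon$. The \emph{semantic gain} is
\begin{equation}
G(\epsilon)=D_s^0-\inf\big\{\E\,\hat d_s(X,\hat S):\ \text{the test channel is $\epsilon$-admissible}\big\}.
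\end{equation}
It is nonnegative and nondecreasing, and $G(0)=0$ by Lemma~\ref{l:conv} below. So $D_s^0$ is the state distortion available at no extra rate. The points $(D_s^0,D_o)$ form the analogue of the curve $C_s$ in \cite[Sec.~V]{LSZP}.

For comparison, consider the linear quadratic model. By \cite[Thm.~2]{LSZP} it reduces to an optimization over an error covariance matrix, in which the state distortion is affine. The rate is strongly convex on the positive definite matrices dominated by $\mathbf K_X$. An $\epsilon$-admissible error covariance is therefore within $O(\sqrt\epsilon)$ of $\mathbf\Delta$, and $G(\epsilon)=O(\sqrt\epsilon)$.

\section{Semantic Gain for Classification}\label{s:main}

Assume (C). The answer involves a quadratic form that depends only on the observation, and a surface that depends on the task. For $j\le k$ and $\xi\in\reals^k$ let
\begin{equation}\label{e:M}
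r_j=1-\frac\theta{\sigma_j},\quad \Lambda_j=\arcosh\frac1{r_j},\quad b_j=\frac1{(\sigma_j-\theta)\sqrt{1-r_j^2}},\quad M(\xi)=\sum_{j=1}^k\frac{\Lambda_j}{2b_j}\,\xi_j^2 .
\end{equation}

Each $v_{\hat s}$ is a Gaussian convolution of a bounded function, so it is real analytic with bounded derivatives. Discard duplicates, so that these functions are distinct. The set where two of them agree is the zero set of a nonzero analytic function. Such a set has a locally finite stratification into analytic submanifolds of dimension less than $k$ \cite{Loj}. It is therefore a disjoint union $\Gamma\cup\Gamma_0$, where $\Gamma$ is a smooth hypersurface and $\Gamma_0$ is closed and null for the $(k-1)$-dimensional Hausdorff measure $\mathcal A$. For $k=1$, $\Gamma$ is discrete, $\Gamma_0$ is empty, and $\mathcal A$ is counting measure.

Near $y\in\Gamma$, one decision $\hat s$ is optimal on one side of $\Gamma$, and one decision $\hat s'$, possibly the same, on the other. Let $\mathbf e(y)$ be a unit normal and let
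\[
J(y)=|\nabla v_{\hat s}(y)-\nabla v_{\hat s'}(y)|
\]
be the jump in the slope of $v$.

\begin{theorem}\label{t:main}
Under (C),
\begin{equation}\label{e:main}
\lim_{\epsilon\downarrow0}G(\epsilon)\log\frac1\epsilon=C_\star:=\frac{\pi^2}6\int_\Gamma J(y)\,M(\mathbf e(y))\,\varphi(y)\,d\mathcal A(y)<\infty .
\end{equation}
The limit is attained by test channels in which $\hat S$ is a function of $\hat X$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{a:main}, which uses Appendices~\ref{a:red} and \ref{a:spec}. $\Box$

The proof can be summarized as follows. A nearly optimal test channel has almost the same backward channel as $P_0$, so its only useful freedom is the law of $\hat X$. A suitably shaped ripple of frequency $\xi$ in that law costs about $e^{-M(\xi)}$ nats, and no ripple of that frequency is cheaper in the exponent. Next, moving the mass near $\Gamma$ onto parallel sheets with spacing $2\pi/|\xi|$, with $\Gamma$ midway between two sheets, lowers the mean of $v$ by $J\varphi\,(2\pi/|\xi|)^2/24$ per unit area. An extremal band-limited majorant of the absolute value shows that no other arrangement does better. Taking $\xi$ normal to $\Gamma$ with $M(\xi)=\log(1/\epsilon)$ gives \eqref{e:main}.

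Note that $C_\star>0$ as soon as there is one point at which exactly two decisions are optimal and their risks have different gradients.

\begin{corollary}\label{c:rate}
If $C_\star>0$, then $R(D_s^0-\delta,D_o)=R_o+\exp\big(-(C_\star+o(1))/\delta\big)$ as $\delta\downarrow0$.
\end{corollary}

\textit{Proof:} For fixed $c>0$ and $\epsilon=e^{-c/\delta}$ we have $G(\epsilon)/\delta\to C_\star/c$. For small $\delta$, the rate is thus at most $R_o+\epsilon$ if $c<C_\star$, and at least $R_o+\epsilon$ if $c>C_\star$. $\Box$

In the linear model of \cite{LSZP}, the optimal reproduction is Gaussian and has the two-stage form $X\leftrightarrow\hat X\leftrightarrow\hat S$. By Theorem~\ref{t:main} the second property survives to leading order. The first fails when $C_\star>0$. Indeed, if $\hat X$ is Gaussian and the test channel is $\epsilon$-admissible, then \eqref{e:crude} below puts the mean and covariance of $(\hat X_1,\dots,\hat X_k)$ within $O(\sqrt\epsilon)$ of those of $Y$. By Lemma~\ref{l:conv}, such a channel gains only $O(\epsilon^{1/4})$.

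\subsection{Codes of Finite Blocklength}

Because the gain decays so slowly, a redundancy logarithmic in the blocklength already has a large effect. Consider binary prefix codes for $n$ i.i.d.\ source samples, in which the encoder may use private randomness. Let $D_s^{(n)}(\ell)$ be the infimum of the expected per-letter state distortion over codes with expected per-letter observation distortion at most $D_o$ and expected length at most $(nR_o+\ell)/\log2$ bits.

\begin{corollary}\label{c:block}
If $\ell_n\ge2\log n$ and $\ell_n=o(n)$, then
\[
D_s^{(n)}(\ell_n)=D_s^0-\frac{C_\star+o(1)}{\log(n/\ell_n)} .
\]
\end{corollary}

\textit{Proof:} Write $U=(\hat S,\hat X)$, and let $T$ be an independent uniform time index. The expected length in nats is at least $I(X^n;U^n)\ge nI(X_T;U_T)$. Hence $D_s^{(n)}(\ell_n)\ge D_s^0-G(\ell_n/n)$.

For achievability take $n$ independent copies of an $\ell_n/(3n)$-admissible test channel given by Theorem~\ref{t:main}, and let $I$ be $I(X^n;U^n)$ in bits. By the strong functional representation lemma \cite{LEG}, $U^n$ can be realized as a function of $X^n$ and a variable $Z$ independent of $X^n$, with $H(U^n|Z)\le I+\log_2(I+1)+4$ bits. Each value of $Z$ then defines a deterministic prefix code, at an average cost of at most one more bit. By Carath\'eodory's theorem, a mixture of four of these codes has the same mean length and the same two mean distortions. The encoder draws one and names it with two bits. The total is at most $nR_o+\ell_n/3+\log n+O(1)\le nR_o+\ell_n$ nats for large $n$. $\Box$

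Under Hamming distortion, $2\log n$ extra nats for the whole block therefore save $(C_\star+o(1))n/\log n$ classification errors relative to $nD_s^0$.

\subsection{Case Study: The Sign of a Linear State}

Let $S=\sgn(\mathbf c^TX+Z)$, with $Z\sim\mathcal N(0,\sigma_Z)$ independent of $X$, $\sigma_Z\ge0$, and Hamming distortion. Let $\mathbf c'\neq0$ consist of the first $k$ entries of $\mathbf c$, and put
\[
V_Y=\mathbf c^T(\mathbf K_X-\mathbf\Delta)\mathbf c,\qquad V_N=\mathbf c^T\mathbf\Delta\mathbf c+\sigma_Z .
\]
Then $v_{\pm1}(y)=\Phi(\mp\mathbf c'\cdot y/\sqrt{V_N})$, where $\Phi$ is the standard normal distribution function. So $\Gamma$ is the hyperplane orthogonal to $\mathbf c'$, $J=2|\mathbf c'|/\sqrt{2\pi V_N}$, and $\int_\Gamma\varphi\,d\mathcal A=|\mathbf c'|/\sqrt{2\pi V_Y}$. It follows that
\begin{equation}
D_s^0=\frac1\pi\arctan\sqrt{\frac{V_N}{V_Y}},\qquad C_\star=\frac\pi6\,\frac{M(\mathbf c')}{\sqrt{V_YV_N}} .
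\end{equation}
The case $m=1$, $\sigma_1=1$, $\sigma_Z=0$ gives \eqref{e:intro}. At $D_o=1/2$, for instance, $D_s^0=1/4$ and $C_\star\approx0.299$.

\section{Bounded States under Quadratic Distortion}\label{s:quad}

Under (Q) the function $v$ is analytic, so there is no kink to exploit. One might expect the bound $O(\sqrt\epsilon)$ of the linear model to return. It does not.

\begin{theorem}\label{t:quad}
Let $X\sim\mathcal N(0,1)$, $0<D_o<1$, and
\begin{equation}
\kappa(D_o)=\frac{\artanh\sqrt{D_o/(2-D_o)^3}}{2\artanh\sqrt{D_o/(2-D_o)}} .
\end{equation}
Under (Q), every state satisfies $G(\epsilon)\le\epsilon^{\kappa(D_o)-o(1)}$ as $\epsilon\downarrow0$. For $S=\sgn X$, $G(\epsilon)=\epsilon^{\kappa(D_o)+o(1)}$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{a:quad}. $\Box$

With $x^2=D_o/(2-D_o)$ we have $\kappa=\artanh(x(1+x^2)/2)/(2\artanh x)$. Since
\[
\tanh\big(\tfrac12\artanh x\big)=\frac{x}{1+\sqrt{1-x^2}}<\frac{x(1+x^2)}2<x ,
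\]
it follows that $1/4<\kappa<1/2$. The two ends are approached as $D_o\to0$ and $D_o\to1$, respectively. So for the same source $S=\sgn X$, an improvement $\delta$ costs $\delta^{1/\kappa+o(1)}$ nats when the decoder reports a soft estimate, and $e^{-(C_\star+o(1))/\delta}$ nats when it reports a decision.

\section{Conclusion}\label{s:concl}

We have determined how the semantic rate distortion function of a Gaussian observation leaves the reverse water-filling rate. For classification with $C_\star>0$ it does so with an essential singularity, whose constant is a weighted area of the decision boundary. For the quadratic estimation of a sign it does so with a power between two and four. The results are asymptotic for a fixed source, and we have not quantified the $o(1)$ terms or their dependence on the dimension. The order of the gain when $C_\star=0$, and the case of non-Gaussian observations such as the mixture in \cite{LZP}, remain open.

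\appendices

\section{Reduction to the Law of the Reproduction}\label{a:red}

Throughout the appendices, $C$ and $c$ are positive constants. They may depend on the source, on $D_o$ and on fixed auxiliary choices, but not on $\epsilon$ or the test channel. We write $\FT\tau(\xi)=\int e^{\iu\xi\cdot y}d\tau(y)$. Let $\phi$ be the $\mathcal N(0,\theta\mathbf I_k)$ density, so that $\gamma=\varphi*\phi$ is the density of $(X_1,\dots,X_k)$. Both lemmas below hold under (C) and under (Q).

\begin{lemma}\label{l:conv}
Let $q$ be the law of $(\hat X_1,\dots,\hat X_k)$ under an $\epsilon$-admissible test channel, $0\le\epsilon\le1$. Then
\[
\int|y|^2dq\le C,\qquad \KL(\gamma\,\|\,q*\phi)\le C\epsilon,\qquad \E\,\hat d_s(X,\hat S)\ge\int v\,dq-C\epsilon^{1/4}.
\]
If no $\sigma_j$ equals $\theta$, then $\epsilon^{1/4}$ can be replaced by $\epsilon^{1/2}$.
\end{lemma}

\textit{Proof:} The first bound follows from $\E|X-\hat X|^2\le D_o$. Let $k'$ be the number of $\sigma_j\ge\theta$, $U=(\hat S,\hat X)$, and $e_j=\E(X_j-\hat X_j)^2$. Let $P$ be the law of $(X,U)$. Under a second law $Q$, let $U$ have the same marginal, and let $X$ given $U$ be Gaussian with mean $(\hat X_1,\dots,\hat X_{k'},0,\dots,0)$ and covariance $\mathbf\Delta$. Writing out the Gaussian densities gives
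\begin{equation}\label{e:id}
\KL(P\|Q)=I(X;U)-R_o+\frac1{2\theta}\sum_{j\le k'}(e_j-\theta).
\end{equation}
A law with mean $\bar x$ has divergence at least $\frac12(\bar x-x_0)^T\mathbf\Delta^{-1}(\bar x-x_0)$ from $\mathcal N(x_0,\mathbf\Delta)$. Using the distortion constraint and then this fact, with $\sigma_{m+1}=0$,
\[
\sum_{j\le k'}(e_j-\theta)\le\sum_{j>k'}(\sigma_j-e_j)\le\sum_{j>k'}\E\big[\E[X_j|U]^2\big]\le2\sigma_{k'+1}\KL(P\|Q).
\]
Hence $\KL(P\|Q)\le\epsilon/(1-\sigma_{k'+1}/\theta)$, and the second bound follows by data processing.

By Pinsker's inequality, $\E_P\hat d_s\ge\E_Q\hat d_s-C\sqrt\epsilon$. If $k'=k$, then $\E_Q\hat d_s\ge\int v\,dq$ and we are done. For $k<j\le k'$, comparing the means of $e^{-X_j^2}$ under $P$ and $Q$ gives $\E[1-e^{-\hat X_j^2/(1+2\theta)}]\le C\sqrt\epsilon$. Thus $\E\min(|\hat X_j|,1)\le C\epsilon^{1/4}$. Replacing these coordinates of the conditional mean by zero changes $Q$ by at most $C\epsilon^{1/4}$ in total variation, which gives the third bound. $\Box$

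By Pinsker's inequality again, the lemma implies
\begin{equation}\label{e:crude}
|\FT q(\xi)-\FT\varphi(\xi)|\le C\sqrt\epsilon\,e^{\theta|\xi|^2/2}.
\end{equation}

For bounded $h$ on $\reals^k$, define $Ah(x)=\E_{P_0}[h(Y)\mid X=x]$. This depends only on $x_1,\dots,x_k$. We write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$.

\begin{lemma}\label{l:ach}
Fix $0<\eta<1/3$. If $h\ge-1+2\eta$ is bounded, $\|Ah\|_\infty\le\eta/2$, and $\|Ah\|_\gamma$ is sufficiently small, then
\[
G\big(C\|Ah\|_\gamma^2\big)\ge-\int vh\varphi\,dy-C\|Ah\|_\gamma ,
\]
with $C$ independent of $h$. The test channel used has $\hat S$ a function of $\hat X$.
\end{lemma}

\textit{Proof:} Unmarked expectations are under $P_0$. Put $g=Ah$ and $\bar h=\E h(Y)=\E g(X)$. The centered Gaussian variable $V=Y_1-r_1X_1$ is nondegenerate and independent of $X,Y_2,\dots,Y_k$. So $W=\cos V-\E\cos V$ satisfies $\E[W|X]=0$ and $\E[W|N|^2]=\E[WV^2]\ne0$. Define
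\[
dP=\big(1+h(Y)-g(X)+\lambda W\big)\,dP_0,\qquad \lambda=\frac{\E[g(X)|N|^2]-D_o\bar h}{\E[W|N|^2]}=O(\|g\|_\gamma).
\]
For small $\|g\|_\gamma$ this density is positive. Its conditional mean given $X$ is one, so $X$ keeps its law. Since $N$ is independent of $Y$ under $P_0$, the choice of $\lambda$ gives $\E_P|X-Y|^2=D_o$.

Take $\hat X=Y$, and let $\hat S$ minimize $v_{\hat s}(Y)$. Then $\E_P\hat d_s=\int v(1+h)\varphi\,dy+O(\|g\|_\gamma)$. Under $dQ'=(1+h(Y))(1+\bar h)^{-1}dP_0$, the law of $X$ given $Y$ is $\mathcal N(Y,\mathbf\Delta)$. The sum in \eqref{e:id} vanishes, so by the chain rule
\[
I_P(X;Y)-R_o\le\KL(P\|Q')\le\int\Big(\frac{dP}{dQ'}-1\Big)^2dQ'\le2\bar h^2+\frac2\eta\,\E(g-\lambda W)^2\le C\|g\|_\gamma^2 .\quad\Box
\]

\section{Frequencies of a Nearly Optimal Reproduction}\label{a:spec}

Let $\mathsf h_0,\mathsf h_1,\dots$ be the orthonormal Hermite functions, with $\mathsf h_0(x)=\pi^{-1/4}e^{-x^2/2}$. They are uniformly bounded, and Mehler's formula \cite{Szego} states that for $0<\lambda<1$,
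\[
\sum_{i\ge0}\lambda^i\mathsf h_i(x)\mathsf h_i(x')=\frac1{\sqrt{\pi(1-\lambda^2)}}\exp\left(-\frac{(1+\lambda^2)(x^2+x'^2)-4\lambda xx'}{2(1-\lambda^2)}\right).
\]
From now on $n$ is a multi-index, and $\chi_n(y)=\prod_{j\le k}b_j^{1/4}\mathsf h_{n_j}(\sqrt{b_j}\,y_j)$. These form an orthonormal basis of $L^2(dy)$, whose inner product is $\langle\cdot,\cdot\rangle$. They satisfy
\begin{equation}\label{e:osc}
\mathcal H\chi_n=(\Lambda\cdot n)\chi_n,\qquad \mathcal H=\sum_{j\le k}\frac{\Lambda_j}2\big(-b_j^{-1}\partial_j^2+b_jy_j^2-1\big).
\end{equation}

Under $P_0$, let $Y'$ be a conditionally independent copy of $Y$ given $X$. The Gaussian pair $(Y_j,Y_j')$ has variances $\sigma_j-\theta$ and correlation $r_j$. For $\lambda=e^{-\Lambda_j}$ we have $2\lambda/(1+\lambda^2)=r_j$ and $(1-\lambda^2)/(1+\lambda^2)=(1-r_j^2)^{1/2}$. By Mehler's formula and \eqref{e:M}, the joint density of $(Y,Y')$ is therefore
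\begin{equation}\label{e:mehler}
c_0\sum_ne^{-\Lambda\cdot n}\chi_n(y)\chi_n(y')
\end{equation}
for a constant $c_0>0$. In particular, for real bounded $h\in L^2(dy)$,
\begin{equation}\label{e:cost}
\|Ah\|_\gamma^2=\E[h(Y)h(Y')]=c_0\sum_ne^{-\Lambda\cdot n}\langle h,\chi_n\rangle^2 .
\end{equation}

Let $q$ be as in Lemma~\ref{l:conv}, with $0<\epsilon<1$. Put $L=\log(1/\epsilon)$ and $d\nu=dq/\varphi$. Since $b_j>1/(\sigma_j-\theta)$, each $\chi_n/\varphi$ is bounded, so $\chi_n$ is $\nu$-integrable. We call a quantity \emph{negligible} if it is $O(L^{-p})$ for every $p$, uniformly in $q$.

\begin{lemma}\label{l:herm}
If $\Lambda\cdot n\le L$, then $\big|\int\chi_n\,(d\nu-dy)\big|\le Ce^{-(L-\Lambda\cdot n)/2}$.
\end{lemma}

\textit{Proof:} Let $g=A\chi_n$. Then $\|g\|_\infty\le C$ and $\|g\|_\gamma^2=c_0e^{-\Lambda\cdot n}$. By \eqref{e:mehler},
\[
(g*\phi)(y)=\E[\chi_n(Y')\mid Y=y]=c_0e^{-\Lambda\cdot n}\chi_n(y)/\varphi(y).
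\]
Put $f=\sqrt{q*\phi}-\sqrt\gamma$. Then $q*\phi-\gamma=2f\sqrt\gamma+f^2$ and $\int f^2\le\KL(\gamma\|q*\phi)\le C\epsilon$. Hence
\[
c_0e^{-\Lambda\cdot n}\Big|\int\chi_n\,(d\nu-dy)\Big|=\Big|\int g\,(q*\phi-\gamma)\,dx\Big|\le C\big(\sqrt\epsilon\,e^{-\Lambda\cdot n/2}+\epsilon\big).
\]
The claim follows because $\epsilon e^{\Lambda\cdot n}\le1$. $\Box$

The next lemma improves the frequency range of \eqref{e:crude} to the sharp one. Its proof uses the positivity of $\nu$.

\begin{lemma}\label{l:gap}
Let $a\in C_c^\infty(\reals^k)$, let $t$ be real and smooth near the support of $a$, and suppose that $\omega_0^2M(\nabla t)<1$ on that support. Then $\int ae^{\iu\omega t}(dq-\varphi\,dy)$ is negligible, uniformly in $|\omega|\le\omega_0\sqrt L$.
\end{lemma}

\textit{Proof:} Choose $0<\eta<1/2$ with $\omega_0^2M(\nabla t)\le1-2\eta$ on the support of $a$. The signed measure $d\tau=\chi_0(d\nu-dy)$ has bounded total variation. In Steps 1--3 we show that $\FT\tau(\xi)$ is negligible, uniformly for $M(\xi)\le(1-\eta)L$.

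\emph{Step 1: products.} The functions $\psi_n(y)=2^{-k/4}\chi_n(y/\sqrt2)$ form another orthonormal basis, and $\psi_0^2$ is a multiple of $\chi_0$. Let $\mathcal V$ be the complex span of the $\psi_n$ with $2\Lambda\cdot n\le(1-\eta/3)L$. It is also spanned by the $y^n\psi_0$ with the same indices. So for $f,f'\in\mathcal V$, the product $ff'$ is a combination of the $O(L^k)$ functions $\chi_n$ with $\Lambda\cdot n\le(1-\eta/3)L$. Each coefficient is at most $\|\chi_n\|_\infty\|f\|_2\|f'\|_2$ in modulus. By Lemma~\ref{l:herm},
\begin{equation}\label{e:prod}
\Big|\int ff'\,(d\nu-dy)\Big|\le CL^ke^{-\eta L/6}\|f\|_2\|f'\|_2,\qquad f,f'\in\mathcal V .
\end{equation}

\emph{Step 2: truncation.} Now let $f=\psi_0e^{\iu\xi\cdot y/2}$. By the Hermite generating function,
\[
|\langle f,\psi_n\rangle|^2=\prod_je^{-z_j}\frac{z_j^{n_j}}{n_j!},\qquad z_j=\frac{\xi_j^2}{4b_j},\qquad 2\Lambda\cdot z=M(\xi)\le(1-\eta)L .
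\]
For a small fixed $s>0$ it follows that
\[
\sum_ne^{2s\Lambda\cdot n}|\langle f,\psi_n\rangle|^2=\exp\sum_jz_j(e^{2s\Lambda_j}-1)\le e^{s(1-5\eta/6)L}.
\]
Let $f_1$ be the part of the expansion of $f$ with $2\Lambda\cdot n\le(1-2\eta/3)L$, and fix an integer $p\ge1$. The three-term recurrence gives $\||y|^{2p}\psi_n\|_2\le C_p(1+|n|)^p$. Summing over the omitted terms,
\begin{equation}\label{e:trunc}
\|f-f_1\|_\infty+\|(1+|y|^{2p})(f-f_1)\|_2\le C_pe^{-cL}.
\end{equation}

\emph{Step 3: removing the truncation.} For large $L$, both $|y|^{2p}f_1$ and $|y|^{2p}\psi_0$ lie in $\mathcal V$ and have bounded norm. Apply \eqref{e:prod} to each of them and its conjugate. As $|f|=\psi_0$, this gives
\[
\int|y|^{4p}\big(|f_1|^2+|f|^2\big)d\nu\le C_p .
\]
So the region $|y|>L^{1/4}$ contributes $O(L^{-p})$ to $\int|f^2-f_1^2|\,d\nu$. Its complement has $\nu$-measure at most $\max_{|y|\le L^{1/4}}1/\varphi\le Ce^{C\sqrt L}$, and by \eqref{e:trunc} contributes a negligible amount. Moreover, $\int f_1^2d\nu-\int f^2dy$ is negligible by \eqref{e:prod} and \eqref{e:trunc}. Hence $\int f^2(d\nu-dy)=O(L^{-p})$. This is a constant multiple of $\FT\tau(\xi)$.

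\emph{Step 4: curved phases.} The integral in the lemma is
\[
\int F\,d\tau=(2\pi)^{-k}\int\FT F(-\xi)\,\FT\tau(\xi)\,d\xi,\qquad F=\frac{a\varphi}{\chi_0}e^{\iu\omega t}.
\]
Since $|\FT F|\le C$, the region $M(\xi)\le(1-\eta)L$ contributes a negligible amount. For $\xi$ outside it, the phase $\omega t(y)-\xi\cdot y$ has gradient of norm at least $c|\xi|$ on the support of $a$, and all its derivatives are $O(|\xi|)$. Repeated integration by parts gives $|\FT F(-\xi)|\le C_p|\xi|^{-p}$ for every $p$. Since $|\FT\tau|\le C$, this contribution is negligible too. $\Box$

We shall pass from exponentials to band-limited functions as follows.

\begin{lemma}\label{l:band}
Let $0<c_1<c_2$. Let $\tau_L$ be signed measures on $\reals^d$ with bounded total variation, supported in $|y|\le CL$, with $\FT\tau_L$ uniformly negligible on $|\xi|\le c_2\sqrt L$. Let $F_L$ be continuous, with $|F_L(y)|\le C(1+|y|)$ and distributional Fourier transform supported in $|\xi|\le c_1\sqrt L$. Then $\int F_L\,d\tau_L$ is negligible.
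\end{lemma}

\textit{Proof:} Take an even Schwartz function $\Psi$ such that $\FT\Psi$ equals one near $|\xi|\le c_1$ and vanishes for $|\xi|\ge c_2$. Put $\Psi_L(y)=L^{d/2}\Psi(\sqrt Ly)$. Then $F_L=F_L*\Psi_L$, so $\int F_L\,d\tau_L=\int F_L\,(\Psi_L*\tau_L)\,dy$. By Fourier inversion, $\|\Psi_L*\tau_L\|_\infty$ is negligible. For $|y|\ge2CL$, the decay of $\Psi$ gives $|\Psi_L*\tau_L(y)|\le C_p|y|^{-p}$ for all $p\ge d$. Integrate the first bound over $|y|<2CL$ and the second over the rest. $\Box$

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

\subsection{Local Form of the Bayes Risk}

Let $\beta$ be the measure $JM(\mathbf e)\varphi\,d\mathcal A$ on $\Gamma$, so that $C_\star=\frac{\pi^2}6\beta(\Gamma)$. Fix $0<\eta<1/3$. Near a point of $\Gamma$, take a smooth defining function $t_0$ of $\Gamma$ and put $t=t_0/\sqrt{M(\nabla t_0)}$. Then $M(\nabla t)=1$ on $\Gamma$.

If $\hat s$ is optimal for $t>0$ and $\hat s'$ for $t<0$, then $v_{\hat s'}-v_{\hat s}=\alpha t$ with $\alpha\ge0$ smooth. So on a small open neighborhood, which we call a \emph{chart},
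\begin{equation}\label{e:chart}
v=\bar v-\tfrac12\alpha|t|,\qquad (1+\eta)^{-1}<M(\nabla t)<1+\eta ,
\end{equation}
where $\bar v=(v_{\hat s}+v_{\hat s'})/2$ is smooth. On $\Gamma$ we have $J=\alpha|\nabla t|$ and $M(\mathbf e)=|\nabla t|^{-2}$. For smooth $a$ compactly supported in the chart, the image of $a\alpha\varphi\,dy$ under $t$ has a density $w_a\in C_c^\infty(\reals)$. By the coarea formula,
\begin{equation}\label{e:w}
w_a(0)=\int_\Gamma\frac{a\alpha\varphi}{|\nabla t|}\,d\mathcal A=\int a\,d\beta .
\end{equation}

We also need a global bound. Let $K$ bound the operator norms of the Hessians of all the $v_{\hat s}$. Then $v-K|y|^2/2$ is a minimum of concave functions, hence concave. With $\nabla^2$ the distributional Laplacian, it follows that
\[
\mu=kK\,dy-\nabla^2v
\]
is a nonnegative measure. Since $v$ is Lipschitz, testing against a bump function and integrating by parts once shows that every ball of radius $s\le1$ has $\mu$-measure at most $Cs^{k-1}$. Therefore
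\begin{equation}\label{e:mu}
\int\varphi\,d\mu<\infty,\qquad\mu(\Gamma_0)=0 .
\end{equation}
By \eqref{e:chart}, the restriction of $\mu$ to $\Gamma$ is $J\,d\mathcal A$. Hence $C_\star<\infty$.

\subsection{Achievability}

By inner regularity, there are finitely many disjoint compact subsets of $\Gamma$, each inside a chart, that carry all but $\eta$ of the mass of $\beta$. Hence there are smooth functions $0\le a_i\le1$, with disjoint compact supports in charts with defining functions $t_i$, such that $\sum_i\int a_i\,d\beta\ge\beta(\Gamma)-\eta$. Fix an integer $l_0\geq2$. For a large parameter $L$, put $\omega=\sqrt{(1+\eta)L}$ and
\[
h_0=(1-3\eta)\sum_ia_i\sum_{0<|l|<l_0}(-1)^l\Big(1-\frac{|l|}{l_0}\Big)e^{\iu l\omega t_i}.
\]
The inner sum is a shifted Fej\'er kernel minus one, so $h_0\ge-1+3\eta$. Also $\|h_0\|_2\le C$. The densities of $Y$ given $X=x$ are translates of one Gaussian, so an integration by parts gives $\|Ah_0\|_\infty=O(1/\omega)$.

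We claim that $\langle h_0,\chi_n\rangle$ is negligible, uniformly for $E:=\Lambda\cdot n\le L$. Consider one term $ae^{\iu l\omega t}$. For smooth $f$, \eqref{e:osc} gives
\[
(\mathcal H-E)(fe^{\iu l\omega t})=e^{\iu l\omega t}\big(L\Theta f+\omega\mathcal Df+\mathcal Hf\big),\qquad \Theta=l^2(1+\eta)M(\nabla t)-E/L ,
\]
where $\mathcal D$ is a first-order differential operator independent of $L$ and $E$. By \eqref{e:chart}, $\Theta\ge c$ on the support of $a$. Taking $f=a/(L\Theta)$ yields
\[
ae^{\iu l\omega t}=(\mathcal H-E)(fe^{\iu l\omega t})+L^{-1/2}\tilde ae^{\iu l\omega t},
\]
where $\tilde a$ is supported in the support of $a$ and has all derivatives bounded uniformly in $L$ and $E$. The first term is orthogonal to $\chi_n$. Iterating with $\tilde a$ in place of $a$ proves the claim.

Now remove the low modes exactly:
\[
h=h_0-\sum_{\Lambda\cdot n\le L}\langle h_0,\chi_n\rangle\chi_n .
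\]
There are $O(L^k)$ terms and the $\chi_n$ are uniformly bounded, so $\|h-h_0\|_\infty$ is negligible. By \eqref{e:cost}, $\|Ah\|_\gamma^2\le Ce^{-L}$. For large $L$, Lemma~\ref{l:ach} applies and gives
\[
G(Ce^{-L})\ge-\int vh_0\varphi\,dy-o(1/L).
\]

In each term of the last integral, the smooth part $\bar v$ in \eqref{e:chart} contributes a negligible amount, by integration by parts. Two integrations by parts on each half-line then give
\[
-\int va\varphi\,e^{\iu l\omega t}dy=\frac12\int|s|\,w_a(s)e^{\iu l\omega s}ds+o(1/L)=-\frac{w_a(0)}{l^2\omega^2}+o(1/L).
\]
Using \eqref{e:w}, we obtain
\[
\liminf_{\epsilon\downarrow0}G(\epsilon)\log\frac1\epsilon\ge\frac{1-3\eta}{1+\eta}\Big(\sum_i\int a_i\,d\beta\Big)\sum_{0<|l|<l_0}\frac{(-1)^{l+1}}{l^2}\Big(1-\frac{|l|}{l_0}\Big).
\]
The last sum tends to $\pi^2/6$ as $l_0\to\infty$. Letting $\eta\to0$ shows that the lower limit is at least $C_\star$.

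\subsection{Converse}

Let $L=\log(1/\epsilon)$. For bounded smooth $a\ge0$, define
\[
\mathcal G(a)=\limsup_{\epsilon\downarrow0}\ \sup_q\ L\int av\,(\varphi\,dy-dq),
\]
where $q$ ranges over the laws in Lemma~\ref{l:conv}. The functional $\mathcal G$ is subadditive, and by Lemma~\ref{l:conv} it suffices to show that $\mathcal G(1)\le C_\star$. We bound it for three kinds of $a$.

\emph{1) Away from the boundary.} If $a$ has compact support disjoint from $\Gamma\cup\Gamma_0$, then $av$ is smooth. Lemma~\ref{l:gap} with $t=0$ gives $\mathcal G(a)=0$.

\emph{2) In a chart.} We use the extremal majorant of the absolute value \cite{Litt,CLV}: there is an entire function $B$ of exponential type $2\pi$ such that $B(s)-|s|$ is bounded and nonnegative on $\reals$, with integral $1/12$. On the real line it is
\[
B(s)=|s|+\frac{2\cos^2\pi s}{\pi^2}\Big(1-|s|\sum_{j\ge0}\frac1{(|s|+j+1/2)^2}\Big).
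\]
Put $\Omega=\sqrt L/(1+\eta)$ and $B_\Omega(s)=\frac{2\pi}\Omega B(\frac{\Omega s}{2\pi})\ge|s|$. By the Paley--Wiener--Schwartz theorem, $B_\Omega$ has spectrum in $[-\Omega,\Omega]$.

Let $a$ be compactly supported in a chart, and let $\tau_L$ be the image of $a\alpha(dq-\varphi\,dy)$ under $t$. Since $a\alpha\,dq\ge0$,
\[
\int a\alpha|t|\,(dq-\varphi\,dy)\le\int B_\Omega\,d\tau_L+\int\big(B_\Omega(s)-|s|\big)w_a(s)\,ds .
\]
The first term on the right is negligible, by Lemma~\ref{l:gap} with $\omega_0=(1+\eta)^{-1/2}$ and Lemma~\ref{l:band}. By rescaling and dominated convergence, the second is $\frac{\pi^2}{3\Omega^2}(w_a(0)+o(1))$. The smooth part $\bar v$ contributes a negligible amount, as in 1). By \eqref{e:chart} and \eqref{e:w},
\begin{equation}\label{e:local}
\mathcal G(a)\le(1+\eta)^2\frac{\pi^2}6\int a\,d\beta .
\end{equation}

\emph{3) Singular points and tails.} Let $0\le a\le1$ equal one outside a compact set. Put $c_3=(2\theta)^{-1/2}$. Fix a radial Schwartz probability density $\rho$ with spectrum in $|\xi|\le c_3/4$, and let $\varrho\mathbf I_k$ be its covariance. We claim that
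\begin{equation}\label{e:rest}
\mathcal G(a)\le\frac\varrho2\int a\varphi\,d\mu .
\end{equation}
Let $\rho_L(y)=L^{k/2}\rho(\sqrt Ly)$ and $F_L=v*\rho_L-kK\varrho/(2L)$. Jensen's inequality for the concave function $v-K|y|^2/2$ gives $F_L\le v$. Also, $F_L$ is uniformly bounded, with spectrum in $|\xi|\le c_3\sqrt L/4$.

Let $a_L(y)=a(y)\zeta(y/L)$, where $\zeta\in C_c^\infty$ equals one on the unit ball. Then $|\FT a_L(\xi)|\le C_pL^k(1+|\xi|)^{-p}$ for every $p$. By \eqref{e:crude}, $|\FT q-\FT\varphi|\le Ce^{-L/4}$ on $|\xi|\le c_3\sqrt L$, and it is at most $2$ everywhere. Convolving these bounds shows that the transform of $a_L(dq-\varphi\,dy)$ is negligible on $|\xi|\le c_3\sqrt L/2$. By Lemma~\ref{l:band}, $\int a_LF_L(dq-\varphi\,dy)$ is negligible. Replacing $a_L$ by $a$ costs $O(L^{-2})$, by the second moment bound of Lemma~\ref{l:conv}. Therefore
\begin{align*}
L\int av\,(\varphi\,dy-dq)&\le L\int a\varphi\,(v-F_L)\,dy+o(1)\\
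&=L\int v\,\big(a\varphi-(a\varphi)*\rho_L\big)dy+\frac{kK\varrho}2\int a\varphi\,dy+o(1).
\end{align*}
Since $a\varphi$ is a Schwartz function, $L((a\varphi)*\rho_L-a\varphi)\to\frac\varrho2\nabla^2(a\varphi)$ in $L^1$. This proves \eqref{e:rest}.

Finally, by \eqref{e:mu} there is a compact set $\mathcal K$ disjoint from $\Gamma_0$ with $\int_{\mathcal K^c}\varphi\,d\mu<\eta$. Take finitely many functions $a_i$ of kinds 1) and 2) whose sum is at most one, and equals one on $\mathcal K$. Then $1-\sum_ia_i$ is of kind 3). Subadditivity, \eqref{e:local} and \eqref{e:rest} give
\[
\mathcal G(1)\le(1+\eta)^2C_\star+\varrho\eta/2 .
\]
As $\varrho$ does not depend on $\eta$, letting $\eta\to0$ completes the proof. $\Box$

\section{Proof of Theorem~\ref{t:quad}}\label{a:quad}

Here $k=m=1$ and $\theta=D_o$, and we drop the index $j$. Put
\[
F=v\varphi,\qquad u_*=\artanh\sqrt{D_o/(2-D_o)^3}.
\]
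From \eqref{e:M}, $\Lambda=2\artanh\sqrt{D_o/(2-D_o)}$. Thus $\kappa=u_*/\Lambda$, $u_*<\Lambda/2$, and
\begin{equation}\label{e:b}
b\tanh\Lambda=\frac1{1-D_o},\qquad b\coth u_*=\frac1{1-D_o}+\frac2{D_o}.
\end{equation}

\subsection{Upper Bound for Every State}

We have $v=m_2*\phi-(m_1*\phi)^2$, where $m_i(x)=\E[S^i|X=x]$. Each $m_i*\phi$ is entire, with modulus at most $e^{s^2/(2D_o)}$ at $y+\iu s$. So $F$ is entire, $0\le F\le\varphi$ on $\reals$, and by \eqref{e:b},
\begin{equation}\label{e:growth}
|F(y+\iu s)|\le C\exp\Big(\frac b2\big(s^2\coth u_*-y^2\tanh\Lambda\big)\Big).
\end{equation}

For $u>0$, let $\mathcal E_u$ be the ellipse $z=2\sqrt{n/b}\,\cosh(u+\iu\vartheta)$, $0\le\vartheta\le2\pi$. For large $n$ it encloses all zeros of the function $\psi_n$ from the proof of Lemma~\ref{l:gap}. The Plancherel--Rotach asymptotics away from the zeros \cite{Szego,DKMVZ} give, uniformly on $\mathcal E_u$,
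\[
\log|\psi_n(z)|^2=n\,(2u-\sinh2u\cos2\vartheta)+o(n).
\]
If $u\le u_*$, then $\coth u_*\le\coth u$ and $\tanh\Lambda\ge\tanh u$. So \eqref{e:growth} gives $|F(z)|\le Ce^{-n\sinh2u\cos2\vartheta}$ on $\mathcal E_u$, and hence
\begin{equation}\label{e:ratio}
\max_{\mathcal E_u}|F/\psi_n^2|\le e^{-2un+o(n)} .
\end{equation}

Let $F_n$ be $\chi_0$ times the polynomial of degree less than $2n$ that matches $F/\chi_0$ and its derivative at the zeros of $\psi_n$. The quotient $\psi_n^2/\chi_0$ is a polynomial with double zeros at exactly those points. By the residue theorem, for real $y\notin\mathcal E_u$,
\[
\frac{\psi_n(y)^2}{2\pi\iu}\oint_{\mathcal E_u}\frac{F(z)\,dz}{\psi_n(z)^2(z-y)}=\iota F(y)-F_n(y),
\]
where $\iota=1$ if $y$ is inside $\mathcal E_u$, and $\iota=0$ otherwise.

Fix $0<u<u_1<u_2<u_*$. Every real $y$ is at distance at least $c\sqrt n$ from one of $\mathcal E_{u_1}$ and $\mathcal E_{u_2}$, and both have length $O(\sqrt n)$. Using that ellipse and \eqref{e:ratio}, we get for large $n$
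\[
|\iota(y)F(y)-F_n(y)|\le e^{-2un}\psi_n(y)^2,
\]
where $\iota(y)\in\{0,1\}$, and $\iota(y)=1$ for $|y|<2\sqrt{n/b}\cosh u_1$. The integral of $\varphi$ outside this interval is at most $2e^{-2n\cosh^2u_1\tanh\Lambda}\le2e^{-n\sinh2u_1}\le2e^{-2un}$.

Put $\underline F_n=F_n-e^{-2un}\psi_n^2$. This function lies in the span of $\chi_0,\dots,\chi_{2n}$. Since $F\ge0$, we have shown that
\[
\underline F_n\le F\ \text{ on }\reals,\qquad\|F-\underline F_n\|_1\le Ce^{-2un}.
\]
Using the largest $n$ with $2n<i$ gives $|\langle F,\chi_i\rangle|\le Ce^{-ui}$ for all $i$. It follows that $|\langle\underline F_n,\chi_i\rangle|\le Ce^{-ui}$ for $i\le2n$.

Now take $n=\lfloor L/(2\Lambda)\rfloor$. By Lemma~\ref{l:herm} and $u<\Lambda/2$,
\begin{align*}
\int v\,(\varphi\,dy-dq)&\le\|F-\underline F_n\|_1+\int\underline F_n\,(dy-d\nu)\\
&\le Ce^{-2un}+C\sum_{i\le2n}e^{-ui}e^{-(L-\Lambda i)/2}\le Ce^{-2un}.
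\end{align*}
Lemma~\ref{l:conv}, whose error term is here $C\sqrt\epsilon$, gives $G(\epsilon)\le C\epsilon^{u/\Lambda}$. Since $u<u_*$ was arbitrary, the upper bound follows.

\subsection{Lower Bound for the Sign State}

For $S=\sgn X$ we have $v(y)=1-\erf(y/\sqrt{2D_o})^2$. The identity
\[
1-\erf(x)^2=\frac4\pi\int_0^1\frac{e^{-x^2(1+s^2)}}{1+s^2}\,ds
\]
holds at $x=0$ and is checked by differentiation. It gives
\[
F(y)=c\int_0^1\frac{e^{-p_sy^2/2}}{1+s^2}\,ds,\qquad p_s=\frac1{1-D_o}+\frac{1+s^2}{D_o}>b .
\]
By the Hermite generating function,
\[
\langle e^{-py^2/2},\chi_{2n}\rangle=\Big(\frac b\pi\Big)^{1/4}\sqrt{\frac{2\pi}{p+b}}\ \frac{\sqrt{(2n)!}}{2^nn!}\,\Big(\frac{b-p}{b+p}\Big)^n .
\]
For $p=p_s$ these all have the same sign. The ratio $(p_s-b)/(p_s+b)$ increases with $s$, and by \eqref{e:b} it equals $e^{-2u_*}$ at $s=1$. Hence $|\langle F,\chi_{2n}\rangle|=e^{-2u_*n+o(n)}$.

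Apply Lemma~\ref{l:ach} with $\eta=1/4$ and $h=\pm c\chi_{2n}$. Here $c$ is fixed so that $|h|\le1/8$, and the sign makes $\langle F,h\rangle$ negative. By \eqref{e:cost},
\[
G(Ce^{-2\Lambda n})\ge e^{-2u_*n+o(n)}-Ce^{-\Lambda n}=e^{-2u_*n+o(n)} .
\]
Since $G$ is nondecreasing, $G(\epsilon)\ge\epsilon^{u_*/\Lambda+o(1)}$. $\Box$

\end{document}
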